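\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\tl}[1]{\langle #1\rangle}

\title{\LARGE \bf A Local Certificate for Size-Independent Transient Stability\\ of Lossy Power Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gholami and Sun proved that an equilibrium point (EP) of the lossy swing equations with positive synchronizing coefficients is small-signal stable if, at every machine, these coefficients sum to at most $D_i^2/(2M_i)$. We show that the strict form of this test also controls the nonlinear dynamics, uniformly over all connected networks. If it holds with relative slack $\eps$, then the region of attraction contains a box of half-width $c_*\eta\eps^5$ in angles and scaled frequencies. Here $\eta$ is the angle margin of the worst line and $c_*$ is an absolute constant, which we do not optimize. Disturbances of this size may hit all machines at once, and they are amplified by at most $O(1/\eps)$. The bounds have no further dependence on size, topology, losses, or heterogeneity. We also bound the rate of recovery in terms of an algebraic connectivity. The factor $1/2$ in the test is sharp: with zero slack the amplification is unbounded over lossless radial networks, and any larger factor admits unstable lossy rings. The proof rests on a pointwise comparison between the swing dynamics and the same network without inertia.
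\end{abstract}

\section{Introduction}
A grid with many independently operated units needs stability rules that each unit can check on its own. For the swing equations with transfer conductances (the \emph{lossy} model), Gholami and Sun \cite{GS20,GS22}, building on Skar \cite{Skar}, found such a rule. Suppose the synchronizing coefficients at an equilibrium point (EP) are positive, and let $\ell_i$ be their sum at machine $i$, which has inertia $M_i$ and damping $D_i$. If $\ell_i\le D_i^2/(2M_i)$ for every $i$, then the EP is asymptotically stable.

This is a statement about eigenvalues. It leaves open the possibility that a disturbance grows as it travels through the grid, so that a large certified network tolerates only vanishingly small disturbances. Two questions arise.
\begin{enumerate}[(i)]
\item Can this local test guarantee recovery from disturbances of a fixed size per machine, however large the lossy network is? \label{Q1}
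\item In what sense does the slack in the test measure the degree of stability, as the experiments in \cite{GS20} suggest, and where does network connectivity enter? \label{Q2}
\end{enumerate}

The usual tools do not answer question (\ref{Q1}). Lossy systems have no general energy function \cite{Chiang}. Regions of attraction can be estimated analytically for lossless grids \cite{ChoiLi}, or by semidefinite programming for one network at a time \cite{VuTur}. D\"orfler and Bullo \cite{DB} treat lossy grids by singular perturbation, which requires the ratio of inertia to damping to lie below an unquantified threshold. Zhu and Zhang \cite{ZZ} give explicit synchronization conditions on directed graphs, for strong coupling, small inertia, and small phase shifts. The recent phase-based criteria of \cite{KNH} concern linear stability.

Bounds that are uniform in the network size usually come from positivity. Where $\ell_i\le D_i^2/(4M_i)$, the machines are overdamped and the dynamics preserve a partial order \cite{BM}. The corresponding requirement for vehicle strings is that each impulse response have $L^1$ norm at most one \cite{Monteil}. Between the factors $1/4$ and $1/2$ this mechanism is absent. Each machine overshoots, and multiplying the peak gains along a path gives a bound that is exponential in its length.

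In this paper, we answer both questions up to the optimal factor $1/2$. There are three contributions.
\begin{itemize}
\item If the test holds with relative slack $\eps>0$, the linearized angle response is at most $O(1/\eps)$ times the response of the inertia-free network to the absolute values of the data. This holds at every machine and every instant (Proposition~\ref{prop}).
\item Under the same condition, the nonlinear system recovers from all disturbances up to a size per machine that depends only on $\eps$ and on the worst line angle. An explicit Lyapunov function decays at a rate bounded in terms of $\eps$, the algebraic connectivity, and the ratios $D_i/M_i$ (Theorem~\ref{thm:main}).
\item With zero slack there is no uniform bound on amplification, even for lossless radial grids. With any factor above $1/2$, stability itself can fail (Theorem~\ref{thm:sharp}).
\end{itemize}

Two ideas come from elsewhere. Convolution powers of one signed kernel can stay bounded in $L^1$ and obey Gaussian-type estimates, as is known from the theory of difference schemes \cite{Thomee,CF}. We need an estimate of this kind for arbitrary products of different kernels with unrelated time scales. Controlling a quadratic gradient term by a space-time integral of the dissipation follows the approach of Koch, Tataru, and Lamm to parabolic equations \cite{KT,KL}.

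Section~\ref{sec:back} describes the model, and Section~\ref{sec:lin} develops the comparison. Section~\ref{sec:main} states the main result, Section~\ref{sec:sharp} proves sharpness, and Section~\ref{sec:concl} concludes. The two longer proofs are in the appendices.

\section{Background}\label{sec:back}
\subsection{Notations}
We write $\jj=\sqrt{-1}$, and $\mathbf 1$ for the vector of ones. Absolute values, products, and inequalities of vectors are entrywise. Functions of time are zero for $t<0$, $*$ is convolution, and $\Delta_0$ is the unit mass at $t=0$. For a kernel $F$, the derivative $F'$ is taken in the sense of distributions on $\mathbb R$. For a measure, $|\cdot|$ is its variation and $\|\cdot\|_1$ its total variation. The letter $C$ denotes positive \emph{absolute} constants, which may change from line to line.

\subsection{Multi-Machine Swing Equations}
The machines $i\in\mathcal N=\{1,\dots,n\}$, $n\ge2$, obey
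\begin{subequations}\label{swing}
\begin{align}
\dot\delta_i&=\omega_i,\\
M_i\dot\omega_i+D_i\omega_i&=P_{m_i}-P_{e_i}(\delta)+d_i(t),
\end{align}
\end{subequations}
where
\[
P_{e_i}(\delta)=\sum_{j=1}^nV_iV_jY_{ij}\cos(\theta_{ij}-\delta_i+\delta_j).
\]
Here $V_i>0$ is a constant voltage magnitude, $Y_{ij}\angle\theta_{ij}$ is an entry of the reduced admittance matrix, and $d$ is a piecewise continuous power disturbance. The synchronous speed is absorbed in $M_i,D_i>0$, as in \cite{GS22}, and $M,D$ denote the corresponding diagonal matrices. The vector field is globally Lipschitz, so solutions exist for all $t\ge0$. Distinct machines are adjacent if $Y_{ij}=Y_{ji}>0$. We assume throughout that this graph is connected.

Let $[\delta^*,0]$ be an EP for $d=0$. For adjacent $i,j$ put
\[
\varphi_{ij}=\theta_{ij}-\delta_i^*+\delta_j^*,\qquad w_{ij}=V_iV_jY_{ij}\sin\varphi_{ij},
\]
and put $w_{ij}=0$ otherwise. As in \cite{GS20}, we assume that the EP lies in the set $\Omega$ on which $\varphi_{ij}\in(0,\pi)$, here modulo $2\pi$. Equivalently, the \emph{angle margin}
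\[
\eta:=\min\{\sin\varphi_{ij}: i,j\text{ adjacent}\}
\]
is positive. The Jacobian $L$ of $P_e$ at $\delta^*$ has off-diagonal entries $-w_{ij}$ and diagonal entries $\ell_i=\sum_jw_{ij}$. It is the Laplacian of a strongly connected directed graph, and is in general not symmetric.

\subsection{The Certificate with Slack}
For $\eps\in(0,1)$, consider the condition
\begin{equation}\label{cond}
\sum_{j\ne i}V_iV_jY_{ij}\sin\varphi_{ij}\le(1-\eps)\frac{D_i^2}{2M_i},\quad\forall i\in\mathcal N.\tag{$\mathbf C_\eps$}
\end{equation}
The limiting case $\eps=0$ is the certificate of \cite{GS20}. Define
\[
a_i=\frac{D_i}{\ell_i},\qquad\kappa_i=\frac{M_i\ell_i}{D_i^2},\qquad p_{ij}=\frac{w_{ij}}{\ell_i}.
\]
Then \eqref{cond} reads $1-2\kappa_i\ge\eps$. It places no restriction on the time constants $a_i$.

\section{Linearization and Comparison with the Inertia-Free Network}\label{sec:lin}
Condition \eqref{cond} is assumed in this section and in the appendices.

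\subsection{Linearization}
Set $x=\delta-\delta^*$ and $v_i=M_i\omega_i/D_i=\kappa_ia_i\dot x_i$. Both are angles: $v_i$ is the distance that rotor $i$ would coast under its damping alone. We use the norm
\[
\|(x,v)\|=\max_i\max\{|x_i|,|v_i|\}.
\]
By Taylor's theorem, \eqref{swing} takes the form
\begin{equation}\label{lin}
M\ddot x+D\dot x+Lx=f,
\end{equation}
where, for all $x$,
\begin{equation}\label{rem}
|f_i|\le\frac{\Gamma_i}{2\eta}+|d_i|,\qquad\Gamma_i:=\sum_jw_{ij}(x_j-x_i)^2 .
\end{equation}
In the rest of this section, $f$ is any piecewise continuous input. The inertia-free system $D\dot y+Ly=f$, $y(0)=0$, has the solution
\[
(\mathcal Kf)(t)=\int_0^te^{-(t-s)D^{-1}L}D^{-1}f(s)\,ds .
\]
The matrices $e^{-tD^{-1}L}$ are stochastic, so $\mathcal K$ preserves inequalities.

\subsection{Response of One Machine}
Row $i$ of \eqref{lin} is
\begin{equation}\label{row}
\kappa_ia_i^2\ddot x_i+a_i\dot x_i+x_i=\sum_jp_{ij}x_j+f_i/\ell_i .
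\end{equation}
Let $h_i$ be the impulse response of $(1+a_is+\kappa_ia_i^2s^2)^{-1}$, and let $g_i(t)=a_i^{-1}e^{-t/a_i}$ be that of $(1+a_is)^{-1}$. Note that $h_i$ is continuous on $\mathbb R$ and that $a_i|g_i'|=\Delta_0+g_i$. Put $\rho_i=\kappa_i(|h_i|+a_i|h_i'|)$.

\begin{lemma}\label{lem:one}
With the index $i$ omitted, $|h|\le4g$, $\rho\le3g$, and
\[
\int_0^\infty\!\rho\,e^{t/a}dt\le\frac C\eps,\qquad\kappa a^3\!\int_0^\infty\!(h')^2e^{2t/a}dt\le\frac1\eps .
\]
Consequently,
\begin{equation}\label{grho}
(\Delta_0+g)*\rho\le C\eps^{-1}g .
\end{equation}
\end{lemma}

\begin{proof}
Rescale time so that $a=1$. Then $h=\kappa^{-1}e^{-t}U$, where
\[
\ddot U+\mu\dot U+U=0,\qquad U(0)=0,\quad\dot U(0)=1,
\]
and $\mu=\kappa^{-1}-2\ge2\eps$. The functions $E_1=U^2+\dot U^2$ and $E_2=U^2+(\dot U+\mu U)^2$ decrease from $1$ to $0$, with $\dot E_1=-2\mu\dot U^2$ and $\dot E_2=-2\mu U^2$. Hence $|U|,|\dot U|\le1$, $\mu|U|\le2$, and $\int U^2=\int\dot U^2=1/(2\mu)$. This gives $e^t|h|=(\mu+2)|U|\le4$ and $e^t\rho=|U|+|\dot U-U|\le3$. Since $\int U\dot U=0$,
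\[
\kappa\int(h')^2e^{2t}=\frac1\kappa\int(\dot U-U)^2=\frac1{\kappa\mu}=\frac1{1-2\kappa}.
\]
It remains to bound $\int(|U|+|\dot U|)$. If $\mu\ge2$, then $U$ is nonnegative and unimodal, so $\int U=1$ and $\int|\dot U|\le2$. If $\mu<2$, then $E=E_1+E_2$ satisfies $E\le7E_1$ and $\dot E=-2\mu E_1$. Thus $E\le2e^{-2\mu t/7}$, and the integral is at most $C/\mu$. Finally, $(g*\rho)(t)=g(t)\int_0^te^s\rho(s)\,ds$, which gives \eqref{grho}.
\end{proof}

\subsection{Response of a Chain of Machines}
Take any finite sequence of machines, with repetitions allowed, and label its positions $1,\dots,m$. For a set $B$ of positions, let $g_B$ and $h_B$ be the convolutions of the $g_l$ and of the $h_l$ over $l\in B$. The empty convolution is $\Delta_0$. Write $B_{\le k}=\{l\in B:l\le k\}$, and similarly for the other order relations. Define
\[
\Phi_{B,k}=\kappa_ka_k^2\,|g'_{B_{\le k}}|*|h'_{B_{\ge k}}|,\qquad\Phi_B=\sum_{k\in B}\Phi_{B,k}.
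\]
The kernel $\Phi_B$ adds up, without cancellation, the effects of all the inertias along the chain.

\begin{lemma}\label{lem:chain}
For every nonempty $B$ and all $t>0$,
\begin{align}
|h_B(t)|&\le C\eps^{-1}g_B(t),\label{chain1}\\
\Phi_B(t)&\le C\eps^{-3}g_B(t).\label{chain2}
\end{align}
\end{lemma}

The constants depend neither on the length of the chain nor on its time constants. The proof is given in Appendix~\ref{app:chain}.

\subsection{Response of the Network}
\begin{proposition}\label{prop}
Let $x$ solve \eqref{lin}, and let $y$ solve
\[
D\dot y+Ly=|f|,\qquad y_i(0)=\max\{|x_i(0)|,|v_i(0)|\}.
\]
\begin{enumerate}[(i)]
\item For all $t\ge0$, $|x(t)|\le C\eps^{-1}y(t)$.
\item If $q$ is Lipschitz and $|q|\le|v|$ on $[0,T]$, then $|\mathcal K(D\dot q)|\le C\eps^{-3}y$ on $[0,T]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $x_i^\circ$ solve \eqref{row} with the sum over $j$ deleted and with the initial data of $x_i$. Let $v_i^\circ=\kappa_ia_i\dot x_i^\circ$ for $t>0$. With the index omitted,
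\begin{align*}
x^\circ&=x(0)(ah+\kappa a^2h')+v(0)ah+h*f/\ell,\\
v^\circ&=-x(0)\kappa ah+v(0)\kappa a^2h'+\kappa ah'*f/\ell .
\end{align*}
Put $\Lambda_i=|f_i|/\ell_i+a_iy_i(0)\Delta_0$. By Lemma~\ref{lem:one},
\begin{equation}\label{local}
|x_i^\circ|\le11\,g_i*\Lambda_i,\qquad|v_i^\circ|\le\rho_i*\Lambda_i .
\end{equation}

We have $x_i=x_i^\circ+h_i*\sum_jp_{ij}x_j$ and $y_i=g_i*(\Lambda_i+\sum_jp_{ij}y_j)$. Iterating these identities gives sums over all walks $\gamma=(i_1,\dots,i_m)$ with $i_1=i$ and $m\ge1$. A walk has weight $p_\gamma=p_{i_1i_2}\cdots p_{i_{m-1}i_m}$, and we regard it as a chain:
\begin{align}
x_i&=\sum_\gamma p_\gamma\,h_{[1,m-1]}*x^\circ_{i_m},\label{walkx}\\
y_i&=\sum_\gamma p_\gamma\,g_{[1,m]}*\Lambda_{i_m}.\label{walky}
\end{align}
The weights of the walks of a given length sum to one, and an $m$-fold convolution of kernels bounded by $K$ is at most $K^mt^{m-1}/(m-1)!$. So these series, and the differentiated series below, converge absolutely and locally uniformly. Now (i) follows from \eqref{chain1} and \eqref{local}.

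For (ii), let $Q=\mathcal K(Dq)$. Then
\[
\mathcal K(D\dot q)=\dot Q-e^{-tD^{-1}L}q(0),
\]
and the last term is at most $y$ in absolute value. As in \eqref{walky}, $Q_i=\sum_\gamma p_\gamma a_{i_m}g_{[1,m]}*q_{i_m}$. Hence
\[
|\dot Q_i|\le\sum_\gamma p_\gamma\,a_{i_m}|g'_{[1,m]}|*|v_{i_m}| .
\]
Differentiating \eqref{walkx} gives, for every starting node $i$,
\[
|v_i|\le|v_i^\circ|+\kappa_ia_i\sum_{\gamma:\,m\ge2}p_\gamma\,|h'_{[1,m-1]}|*|x^\circ_{i_m}| .
\]
Insert the second bound into the first and concatenate the two walks. A concatenated walk with $m$ positions arises once for each junction position $k\le m-1$. Therefore
\begin{multline*}
|\dot Q_i|\le\sum_\gamma p_\gamma\Big(\Phi_{[1,m-1]}*|x^\circ_{i_m}|\\
+g_{[1,m-1]}*(\Delta_0+g_{i_m})*|v^\circ_{i_m}|\Big).
\end{multline*}
By \eqref{chain2}, \eqref{local}, and \eqref{grho}, the bracket is at most $C\eps^{-3}g_{[1,m]}*\Lambda_{i_m}$. Equation \eqref{walky} completes the proof.
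\end{proof}

\subsection{A Local Dissipation Inequality}
\begin{lemma}\label{lem:diss}
Let $x$ solve \eqref{lin} and put $z=x+v$. For every $i$,
\begin{multline}\label{diss}
D_i\frac{d}{dt}(z_i^2+v_i^2)+(Lx^2)_i+\frac\eps2\Gamma_i+\eps\frac{D_i^2}{M_i}v_i^2\\
\le2(x_i+2v_i)f_i .
\end{multline}
\end{lemma}

\begin{proof}
Put $u_i=\sum_jp_{ij}(x_j-x_i)$ and omit the index. We have $\ell u^2\le\Gamma$ by Jensen's inequality, and $Lx^2=-\Gamma-2\ell xu$. Also $D\dot z=\ell u+f$ and $D\dot v=\ell u+f-\ell v/\kappa$. The first two terms of \eqref{diss} therefore sum to
\[
-\Gamma+\ell\,(4uv-2v^2/\kappa)+2(x+2v)f .
\]
Since $2\kappa\le1-\eps\le(1-\eps/2)^2$,
\[
4uv\le\Big(1-\frac\eps2\Big)u^2+\frac{4v^2}{1-\eps/2}\le\Big(1-\frac\eps2\Big)u^2+\frac{2-\eps}\kappa v^2 .
\]
The claim follows because $\ell/\kappa=D^2/M$.
\end{proof}

\section{Sufficient Condition for Transient Stability: A Size-Independent Certificate}\label{sec:main}
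Let $\pi$ be the positive vector with $\pi^\top L=0$ and $\sum_i\pi_iD_i=1$. Define the algebraic connectivity $\lambda>0$ as the minimum of
\[
\tfrac12\sum_{i,j}\pi_iw_{ij}(x_i-x_j)^2
\]
subject to $\sum_i\pi_iD_ix_i=0$ and $\sum_i\pi_iD_ix_i^2=1$. When $L$ is symmetric, $\lambda$ is the second smallest eigenvalue of $D^{-1}L$. With $z=x+v$ and $\bar z=\sum_i\pi_iD_iz_i$, let
\[
\mathcal V=\sum_i\pi_iD_i\big[(z_i-\bar z)^2+v_i^2\big].
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c_*,C_*>0$ with the following property. Consider \eqref{swing} on a connected graph, with positive inertia and damping. Let $[\delta^*,0]\in\Omega$ be an EP with angle margin $\eta$ that satisfies \eqref{cond} for some $\eps\in(0,1)$. Suppose $d(t)=0$ after a finite time $t_c\ge0$, and
\begin{equation}\label{small}
r:=\|(x,v)(0)\|+\int_0^{t_c}\!\max_i\frac{|d_i(t)|}{D_i}\,dt\le c_*\,\eta\,\eps^5 .
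\end{equation}
Then the solution of the nonlinear system \eqref{swing} has the following properties.
\begin{enumerate}[(i)]
\item $\|(x,v)(t)\|\le C_*\,r/\eps$ for all $t\ge0$.
\item For $t>t_c$,
\[
\dot{\mathcal V}\le-\frac\eps4\min\Big\{\lambda,\ \min_i\frac{D_i}{M_i}\Big\}\,\mathcal V .
\]
\item $[\delta(t),\omega(t)]$ converges exponentially to $[\delta^*+\xi\mathbf 1,0]$ for some $\xi\in\mathbb R$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:main}.

\begin{remark}
Both $\eps$ and $\eta$ are minima of quantities that a machine can compute from its own parameters and incident lines. They alone determine the guaranteed disturbance size. Connectivity enters only through the rate of recovery. For example, suppose the system is at the EP when a temporary fault changes each electrical power by at most $\bar d_i$, at any number of machines. If the network is restored within the time $c_*\eta\eps^5\min_iD_i/\bar d_i$, then synchronism is kept.
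\end{remark}

\begin{remark}
Part (i) does not follow from the function $\mathcal V$. A sublevel set of $\mathcal V$ controls machine $i$ only up to the factor $(\pi_iD_i)^{-1/2}$, which is at least $\sqrt n$ for some $i$. Proposition~\ref{prop} removes this factor. On the other hand, the constant $c_*$ produced by the proof is too small to serve as an operating limit, and the powers of $\eps$ are not claimed to be optimal. Like the original certificate, \eqref{cond} also requires substantial damping, so it is best suited to inverters with tunable $M_i$ and $D_i$.
\end{remark}

\section{Sharpness of the Certificate}\label{sec:sharp}
We now show, by two families of examples, that the factor $1/2$ in \eqref{cond} is the exact threshold for Theorem~\ref{thm:main}. The first uses the dispersive growth identified by Thom\'ee \cite{Thomee}. The second is the familiar instability of a directed ring \cite{Bando,Tegling}, realized in a lossy grid.

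\begin{theorem}\label{thm:sharp}
\begin{enumerate}[(i)]
\item For every $K$ there is a lossless radial network of identical machines, and an EP with $\eta=1$ and $\ell_i\le D_i^2/(2M_i)$ for all $i$, with the following property. For $d=0$, there are arbitrarily small nonzero initial states with $\sup_t\|(x,v)(t)\|>K\|(x,v)(0)\|$.
\item For every $\kappa>1/2$ there is a lossy ring of identical machines with an unstable EP in $\Omega$ at which $\ell_i=\kappa D_i^2/M_i$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts, take $V_i=D_i=1$ and $P_m=P_e(\delta^*)$.

(i) Take a rooted tree of depth $m$ in which each non-leaf node has $b$ children. Set $M_i=1/2$ and $\delta^*=0$. On every line set $Y_{ij}=1/(b+1)$ and $\theta_{ij}=\pi/2$. Then $\eta=1$ and $\ell_i\le1$. Solutions depend differentiably on initial data, so it suffices to treat the linearization.

Start every node of depth $k$ at rest at the angle $\xi_k\in[-1,1]$, with $\xi_m=0$. The solution depends only on depth. As $b\to\infty$, it converges on bounded time intervals to the solution of
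\[
\tfrac12\ddot x_k+\dot x_k=x_{k+1}-x_k\quad(k<m),\qquad x_m=0 .
\]
In this limit $x_0(t)=\sum_{k<m}G_k(t)\xi_k$, where $G_{-1}=0$ and $\frac12\ddot G_k+\dot G_k+G_k=G_{k-1}$. The only nonzero initial value is $G_0(0)=1$. It is enough to prove $\sup_t\sum_{k\ge0}|G_k(t)|=\infty$, because we can then choose $t$, $m$, $\xi_k=\operatorname{sign}G_k(t)$, and $b$ in that order.

Solving the equation for the generating function gives
\[
\sum_kG_k(t)\zeta^k=\frac{s_+e^{s_-t}-s_-e^{s_+t}}{s_+-s_-},\quad s_\pm=-1\pm\sqrt{2\zeta-1}.
\]
For $\zeta=e^u$ near $1$, we have $s_+=u+u^3/6+O(u^4)$. Place the mass $G_k(t)$ at the point $(k-t)t^{-1/3}$ and take $u=\jj\beta t^{-1/3}$. As $t\to\infty$, the characteristic functions of these signed measures converge pointwise to $e^{-\jj\beta^3/6}$. If their total variations were bounded, this limit would be the transform of a finite signed measure. But it is the transform of a rescaled Airy function, which is not absolutely integrable.

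(ii) Let $n$ be a multiple of $8$, $M_k=\kappa$, and $\delta_k^*=k\pi/4$. Give every line of the ring the entry $Y\angle\theta$, with $\pi/2<\theta<3\pi/4$. The weights $w_\pm=Y\sin(\theta\pm\pi/4)$ are positive. Choose $Y$ so that $w_++w_-=1$. As $\theta\uparrow3\pi/4$, the difference $\tau=w_--w_+$ tends to $1$, so we can fix $\theta$ with $\kappa\tau^2>1/2$. The mode $x_k=e^{st+\jj k\beta}$, with $\beta=2\pi/n$, solves the linearization when
\[
\kappa s^2+s=\cos\beta-1-\jj\tau\sin\beta .
\]
The root near zero has real part $(\kappa\tau^2-\frac12)\beta^2+O(\beta^3)$, which is positive for large $n$.
\end{proof}

\section{Conclusions and Outlook}\label{sec:concl}
For EPs in $\Omega$, a uniform slack in the Gholami--Sun certificate and a uniform angle margin yield a region of attraction and an amplification bound that do not deteriorate as a lossy network grows. The factor $1/2$ cannot be increased. The underlying reason is that below this factor the linearized swing dynamics are dominated by the inertia-free network, even when individual machines overshoot. It remains open to find the optimal powers of $\eps$, to obtain constants of practical size, and to include governor and voltage dynamics.

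\appendices
\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}
The proof has five steps.

\textbf{Step 1:} We reduce pointwise bounds to norm bounds by exponential tilting. Call $\alpha\in\mathbb R$ \emph{admissible} if $1+a_l\alpha>0$ for all $l\in B$. For such $\alpha$, set
\[
b_l=\frac{a_l}{1+a_l\alpha},\qquad c_l=\kappa_la_lb_l,
\]
and put $\sigma_B^2=\sum_{l\in B}b_l^2$ and $c_B=\sum_{l\in B}c_l$. For a kernel $F_B$ indexed by $B$, define
\[
\tl{F_B}(t)=F_B(t)\,e^{-\alpha t}\prod_{l\in B}(1+a_l\alpha).
\]
This operation commutes with absolute values and with convolution over disjoint index sets.

The function $\tl{g_B}$ is the density of a sum of independent exponential variables with means $b_l$. It is therefore log-concave, with mean $\bar t=\sum_Bb_l$ and standard deviation $\sigma_B$. A log-concave probability density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$ everywhere, and at least $1/(8\sigma)$ at its mean \cite[Lemma 5.5]{LV}. As $\alpha$ ranges over the admissible values, $\bar t$ ranges over $(0,\infty)$. Hence
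\begin{equation}\label{reduce}
\sup_{t>0}|\tl{F_B}|\le\frac K{\sigma_B}\ \text{ for all such }\alpha\ \Longrightarrow\ |F_B|\le8Kg_B .
\end{equation}

Since $\tl{g_B'}=\tl{g_B}'+\alpha\tl{g_B}$ and $\tl{g_B}$ is unimodal, $\|\tl{g_B'}\|_1\le2/\sigma_B+|\alpha|$. If $a_l\alpha\le1$ for all $l\in B$, then $c_l=\kappa_l(1+a_l\alpha)b_l^2\le b_l^2$, so $c_B\le\sigma_B^2$. Otherwise $\alpha>0$ and some $b_l\ge1/(2\alpha)$. In both cases,
\begin{equation}\label{gprime}
\|\tl{g_B'}\|_1\le5|\alpha|+2c_B^{-1/2}.
\end{equation}

We will also use the following dichotomy. Call $B$ \emph{balanced} if it splits into two parts, each with $\sigma^2\ge\sigma_B^2/3$. If $B$ is not balanced, it has a \emph{dominant} position $k$, with $b_k^2>\sigma_B^2/3$. Indeed, if there is no such position, adding positions one at a time until their $\sigma^2$ first reaches $\sigma_B^2/3$ produces a balanced split.

\textbf{Step 2:} We prove the $L^2$ bounds
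\begin{equation}\label{L2}
\|\tl{h_B}\|_2^2\le\frac1{2\eps\sigma_B},\qquad\|\tl{h_B'}\|_2^2\le\frac2{\eps^2c_B\sigma_B}.
\end{equation}
For $\zeta=\zeta_1+\jj\zeta_2$, expanding both sides verifies the identity
\begin{multline*}
|1+\zeta+\kappa\zeta^2|^2=(1+\zeta_1)^2+\kappa^2(|\zeta|^2+2\zeta_1)^2\\
+2\kappa(1-2\kappa)(1+\zeta_1)|\zeta|^2+(1-2\kappa)^2\zeta_2^2 .
\end{multline*}
Let $s=\alpha+\jj\beta$. By Lemma~\ref{lem:one}, $\tl{h_l}$ is integrable. Its Fourier transform is
\[
H_l(\beta)=\frac{1+a_l\alpha}{1+a_ls+\kappa_la_l^2s^2}.
\]
The identity with $\zeta=a_ls$ gives $|H_l|^{-2}=1+\chi_l$, where
\[
\chi_l\ge2\eps c_l|s|^2+\eps^2b_l^2\beta^2 .
\]
Thus $\prod_B(1+\chi_l)\ge1+\eps^2\sigma_B^2\beta^2$, and Plancherel's theorem gives the first bound in \eqref{L2}.

The transform of $\tl{h_B'}$ is $s\prod_BH_l$. Let $B_0=\{l\in B:b_l^2\le\sigma_B^2/2\}$. Keeping the linear and quadratic terms of the product,
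\begin{align*}
\prod_{l\in B}(1+\chi_l)&\ge\sum_{l\in B_0}\chi_l\Big(1+\frac12\sum_{l'\in B\setminus\{l\}}\chi_{l'}\Big)\\
&\ge2\eps c_{B_0}|s|^2\big(1+\eps^2\sigma_B^2\beta^2/4\big).
\end{align*}
Hence $c_{B_0}\|\tl{h_B'}\|_2^2\le1/(2\eps^2\sigma_B)$. At most one position $k\in B$ lies outside $B_0$. For that position, $|H_l|\le1$, $-\alpha<1/a_k$, and Lemma~\ref{lem:one} give
\[
c_k\|\tl{h_B'}\|_2^2\le c_k\|\tl{h_k'}\|_2^2\le\frac1{\eps b_k}\le\frac{\sqrt2}{\eps\sigma_B}.
\]
Adding the two estimates proves \eqref{L2}.

\textbf{Step 3:} We prove the $L^1$ bounds
\begin{equation}\label{L1}
\|\tl{h_B}\|_1\le\frac3{\sqrt\eps},\qquad\|\tl{h_B'}\|_1\le\frac A{\sqrt{c_B}},\quad A:=\frac6\eps,
\end{equation}
and deduce \eqref{chain1}. Let $\alpha_\pm=\alpha\pm1/(2\sigma_B)$ and $\vartheta_l=b_l/(2\sigma_B)\le1/2$. Then $1+a_l\alpha_\pm=(1+a_l\alpha)(1\pm\vartheta_l)$. So $\alpha_\pm$ are admissible, and the values of $\sigma_B$ and $c_B$ there are at least $2/3$ of their values at $\alpha$. Denoting the new tilts by $\tl{\cdot}_\pm$, we have
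\[
e^{\mp(t-\bar t)/(2\sigma_B)}\tl{F_B}=\tl{F_B}_\pm\prod_{l\in B}\frac{e^{\pm\vartheta_l}}{1\pm\vartheta_l}.
\]
The product is at most $\exp(\sum\vartheta_l^2)=e^{1/4}$. The Cauchy--Schwarz inequality on $t<\bar t$ and on $t>\bar t$ yields
\[
\|\tl{F_B}\|_1\le e^{1/4}\sqrt{\sigma_B}\,\big(\|\tl{F_B}_+\|_2+\|\tl{F_B}_-\|_2\big).
\]
Together with \eqref{L2}, this proves \eqref{L1}. The first bound in \eqref{L1} also holds for the empty set.

If $B$ is balanced, bound the convolution of its two parts by the product of their $L^2$ norms. If $k$ is dominant, use $|\tl{h_k}|\le4/b_k$ and apply \eqref{L1} to $B\setminus\{k\}$. In both cases $|\tl{h_B}|\le C/(\eps\sigma_B)$, so \eqref{reduce} gives \eqref{chain1}.

\textbf{Step 4:} We show that
\begin{equation}\label{PhiL1}
\|\tl{\Phi_B}\|_1\le C\eps^{-2}.
\end{equation}
Relabel so that $B=[1,m]$. Position $k$ occurs in both factors of $\Phi_{B,k}$, so
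\[
\tl{\Phi_{B,k}}=c_k\,|\tl{g'_{[1,k]}}|*|\tl{h'_{[k,m]}}| .
\]
By \eqref{gprime} and \eqref{L1}, $\|\tl{\Phi_B}\|_1\le2A\Sigma_1+5\Sigma_2$, where
\[
\Sigma_1=\sum_k\frac{c_k}{\sqrt{c_{[1,k]}\,c_{[k,m]}}},\quad\Sigma_2=|\alpha|\sum_kc_k\|\tl{h'_{[k,m]}}\|_1 .
\]
The $k$th term of $\Sigma_1$ is at most the integral of $(u(c_B-u))^{-1/2}$ over $c_{[1,k-1]}<u<c_{[1,k]}$. Thus $\Sigma_1\le\int_0^1(u(1-u))^{-1/2}du<4$.

For $\Sigma_2$, assume $\alpha\ne0$. For nonempty $I\subseteq B$, integration by parts gives $\alpha\int|h_I|e^{-\alpha t}=\int|h_I|'e^{-\alpha t}$. Hence $|\alpha|\,\|\tl{h_I}\|_1\le\|\tl{h_I'}\|_1$, and by \eqref{L1},
\[
\alpha^2c_I\ge4A^2\quad\Longrightarrow\quad\|\tl{h_I}\|_1\le\tfrac12 .
\]
Starting from the right, cut $[1,m]$ into consecutive intervals $I_0,I_1,\dots$, each as short as possible subject to $\alpha^2c_I\ge4A^2$. The leftmost interval may fail this inequality. For $k\in I_\nu=[k_1,k_2]$,
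\[
\|\tl{h'_{[k,m]}}\|_1\le2^{-\nu}\|\tl{h'_{[k,k_2]}}\|_1 .
\]
By minimality, $\alpha^2c_{[k_1+1,k_2]}<4A^2$. The positions $k>k_1$ of this interval therefore contribute at most $2^{-\nu}$ times
\[
A|\alpha|\sum_{k=k_1+1}^{k_2}\frac{c_k}{\sqrt{c_{[k,k_2]}}}\le2A|\alpha|\sqrt{c_{[k_1+1,k_2]}}\le4A^2 .
\]
By \eqref{L1}, the position $k=k_1$ contributes at most $2^{-\nu}\cdot3\eps^{-1/2}$ times
\[
|\alpha|\,c_k\|\tl{h_k'}\|_1\le|\alpha|\,a_k\int_0^\infty\rho_k\,e^{-\alpha t}dt\le\frac C\eps .
\]
The last inequality uses $\rho_k\le3/a_k$ if $\alpha>0$. It uses $|\alpha|a_k<1$ and the first integral bound of Lemma~\ref{lem:one} if $\alpha<0$. Summing over $\nu$ gives $\Sigma_2\le C\eps^{-2}$, which proves \eqref{PhiL1}.

\textbf{Step 5:} Finally, we prove \eqref{chain2}. Let $S\subseteq B$ be nonempty and let $k\in B\setminus S$. Pull the factors indexed by $S$ out of the two derivatives and apply \eqref{chain1}:
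\[
\Phi_{B,k}\le\Phi_{B\setminus S,k}*g_{S_{<k}}*|h_{S_{>k}}|\le\frac C\eps\,\Phi_{B\setminus S,k}*g_S .
\]
By \eqref{PhiL1} and $\tl{g_S}\le1/\sigma_S$,
\begin{equation}\label{extract}
\sum_{k\in B\setminus S}\tl{\Phi_{B,k}}\le\frac C{\eps^3\sigma_S}.
\end{equation}
If $B$ is balanced, apply \eqref{extract} with each of its two parts as $S$, and add. If $k$ is dominant, apply it with $S=\{k\}$. For the one remaining term, \eqref{grho} and \eqref{chain1} give
\[
\Phi_{B,k}\le g_{B_{<k}}*(\Delta_0+g_k)*\rho_k*|h_{B_{>k}}|\le C\eps^{-2}g_B .
\]
In both cases $\tl{\Phi_B}\le C/(\eps^3\sigma_B)$, so \eqref{reduce} gives \eqref{chain2}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
The case $r=0$ is trivial, so assume $r>0$. Regard the nonlinear solution as a solution of \eqref{lin} whose input satisfies \eqref{rem}. For $T\ge0$, define
\[
X=\max_{t\le T}\|(x,v)(t)\|,\qquad N=\max_{t\le T}\max_i(\mathcal K\Gamma)_i(t),
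\]
and $R=r+N/(2\eta)$. These are continuous functions of $T$, and $R=r$ at $T=0$. Let $y$ be as in Proposition~\ref{prop}. Since $e^{-tD^{-1}L}$ is stochastic, \eqref{rem} gives
\[
\mathcal K|f|\le y\le R\mathbf 1\quad\text{on }[0,T].
\]
The proof has four steps.

\textbf{Step 1:} We bound the state by $R$. Proposition~\ref{prop}(i) gives $|x_i|\le C\eps^{-1}R$. With $u_i=\sum_jp_{ij}(x_j-x_i)$, equation \eqref{row} reads
\[
\kappa_ia_i\dot v_i+v_i=\kappa_iu_i+\kappa_if_i/\ell_i .
\]
Since $a_i^{-1}e^{-t/(\kappa_ia_i)}\le g_i(t)$, variation of constants gives
\[
|v_i|\le|v_i(0)|+\kappa_i\max_{t\le T}|u_i|+g_i*|f_i|/\ell_i .
\]
The last term is at most $y_i$ by \eqref{walky}. Hence
\begin{equation}\label{XR}
X\le C\eps^{-1}R .
\end{equation}

\textbf{Step 2:} We bound $N$ by $R^2$. Put $q=vz$. Then $z^2+v^2=x^2+2q$, and $|q|\le2X|v|$ on $[0,T]$. Lemma~\ref{lem:diss} gives
\[
\frac\eps2\Gamma\le-\Big(D\frac d{dt}x^2+Lx^2\Big)-2D\dot q+6X|f| .
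\]
Apply $\mathcal K$ to both sides. The first term on the right becomes $e^{-tD^{-1}L}x^2(0)-x^2(t)$, whose entries are at most $r^2$. By Proposition~\ref{prop}(ii) and linearity, the entries of the second are at most $C\eps^{-3}XR$. Those of the third are at most $6XR$. With \eqref{XR}, we obtain $N\le C\eps^{-5}R^2$.

\textbf{Step 3:} We close the estimate. By Step 2, there is an absolute constant $C_1$ such that
\[
R\le r+\frac{C_1}{\eta\eps^5}R^2\qquad\text{for every }T .
\]
Take $c_*\le1/(8C_1)$. If $R=2r$ for some $T$, then \eqref{small} gives $2r\le3r/2$, which is false. By continuity, $R<2r$ for all $T$. Now \eqref{XR} proves (i), with a constant $C_*$ that does not depend on $c_*$. We also take $c_*\le1/(20C_*)$, so that $X\le\eta\eps/20$ for all $T$.

\textbf{Step 4:} Finally, we prove convergence. Fix $t>t_c$. Subtracting a constant multiple of $\mathbf 1$ from $x$ leaves \eqref{lin} unchanged, so \eqref{diss} holds with $x$ and $z$ shifted by the number $\bar z(t)$. The right-hand side is then at most
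\[
2|x_i-\bar z+2v_i|\,\frac{\Gamma_i}{2\eta}\le\frac{5X}\eta\Gamma_i\le\frac\eps4\Gamma_i .
\]
Multiply \eqref{diss} by $\pi_i$ and sum over $i$. The Laplacian term vanishes because $\pi^\top L=0$. The derivative of $\bar z$ does not contribute to $\dot{\mathcal V}$ because $\sum_i\pi_iD_i(z_i-\bar z)=0$. Thus
\[
\dot{\mathcal V}\le-\frac\eps4\sum_i\pi_i\Gamma_i-\eps\sum_i\pi_i\frac{D_i^2}{M_i}v_i^2 .
\]
Let $\operatorname{Var}$ denote variance with respect to the weights $\pi_iD_i$. Then
\[
\sum_i\pi_i\Gamma_i\ge2\lambda\operatorname{Var}x,\qquad\mathcal V\le2\operatorname{Var}x+3\sum_i\pi_iD_iv_i^2 ,
\]
and (ii) follows. In particular, $v$ and $x-\bar z\mathbf 1$ decay exponentially. So does $\dot{\bar z}=\sum_i\pi_if_i$, by \eqref{rem}. Hence $\bar z$ converges exponentially to some $\xi$, which proves (iii). \hfill$\blacksquare$

\end{document}
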